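# Bids versus Values: The Cost of Not Observing Private Values in First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much precision is lost when a parameter defined by conditional moment restrictions on private values is estimated from first-price bids instead of the values themselves. With symmetric independent values, bids can be the better data for every value distribution. We derive the efficiency bound for bid data, attain it, and give a necessary and sufficient condition on a scalar moment function for this bound always to lie below the bound for observed values. The condition does not involve the number of bidders, and every increasing concave function satisfies it. With affiliated values the parametric rate is lost. If the value density has $R\ge3$ derivatives, the minimax rate for a moment, from $L$ auctions with $I$ bidders, is $L^{-R/(2R+1)}$ when $I\le5$ and $L^{-(R+2)/(2R+I)}$ when $I\ge6$.

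## 1 Introduction

In a first-price auction each bidder offers less than her value, by an amount that depends on the distribution of her rivals' values. The analyst sees the bids and is interested in the values. It is natural to expect that recovering one from the other costs precision. This paper computes that cost for parameters defined by moments.

There are two approaches to estimation. The direct approach specifies a parametric family and solves for the equilibrium (Paarsch, 1992). The support of the bids then moves with the parameter, which can permit estimation at rate $L$ from $L$ auctions (Hirano and Porter, 2003). The indirect approach of Guerre, Perrigne and Vuong (2000), hereafter GPV, recovers values from the bidders' first-order condition. GPV show that the value density is estimated more slowly from bids than it would be from values.

Averages are easier to estimate. Pinkse and Schurter (2019) derive and attain efficiency bounds for the mean value and the bidders' surplus, without covariates. Andreyanov and Franguridi (2021) develop inference for such functionals, which are linear in the value quantile function. Gimenes and Guerre (2022) treat nonlinear integral functionals in a quantile regression model. Chawla, Hartline and Nekipelov (2014) study how the choice of auction affects the accuracy of revenue estimates.

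Our starting point is the model of Aryal, Gabrielli and Vuong (2014), hereafter AGV. Let $V$ be a private value, and let $Z=(X,I)$ collect the auction covariates and the number of bidders. For a known function $M$ with values in $\mathbb R^q$, the parameter $\theta_0$ satisfies

$$E[M(V,Z;\theta_0)\mid Z]=0. \tag{1}$$

Their first example is the regression $E[\ln V\mid Z]=\theta_0^TZ$. AGV define a feasible GMM estimator based on estimated values and an infeasible one based on true values. They observe that the two have different limit distributions, but do not rank them, and they leave the efficiency bound open. We ask: **to estimate $\theta_0$, would one rather observe the bids or the values?**

With symmetric independent values, the answer is often the bids. For a scalar restriction, write $m(v)=M(v,z;\theta_0)$. We show that bids give the smaller variance for every value distribution if and only if

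$$|m(v)-m(w)-m'(v)(v-w)|\le|m(v)-m(w)|\qquad\text{for all }w<v.$$

When this condition fails we find the exact worst-case loss. In the log regression it holds, and a feasible estimator strictly beats Chamberlain's (1987) bound for observed values. A first-price auction then produces better data than a truthful second-price auction with the same bidders and all bids recorded.

This is possible because the map from values to bids depends on the unknown distribution, which the bidders know. The effect differs from the familiar gain from estimating a known nuisance function (Hirano, Imbens and Ridder, 2003), which improves an inefficient estimator but cannot beat the bound for the richer data.

The answer changes in two extensions considered by AGV. With asymmetric bidders, bids are strictly worse than values for the moments of a given bidder. With affiliated values they are worse by a power of $L$. AGV's introduction anticipates that affiliation alters the variance but not the rate. We show that no estimator has the parametric rate over the affiliated model, and we find the minimax rate. It is the same for two to five bidders and deteriorates with each further bidder. We know of no earlier ranking of the two kinds of data in model (1), nor of an optimal rate for moments under affiliation.

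Section 2 presents the model and an estimator. Section 3 gives its limit distribution, the efficiency bound and the comparison. Section 4 works out examples, Section 5 treats the extensions, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model

### 2.1 The Symmetric IPV Model

Auction $\ell=1,\dots,L$ has $I_\ell$ risk-neutral bidders with independent private values (IPV) $V_{p\ell}$, $p=1,\dots,I_\ell$, and no binding reserve price. Given $Z_\ell=z=(x,I)$, values have distribution $F(\cdot|z)$, density $f(\cdot|z)$ and quantile function $Q(\cdot|z)$. Equilibrium bids are $B_{p\ell}=s(V_{p\ell},Z_\ell)$, where (Riley and Samuelson, 1981)

$$s(v,z)=v-\int_{-\infty}^{v}\left[\frac{F(w|z)}{F(v|z)}\right]^{I-1}dw. \tag{2}$$

Let $G(\cdot|z)$, $g(\cdot|z)$ and $\bar b(z)$ be the distribution, density and upper endpoint of the bids. As in GPV, the inverse of (2) is

$$\xi(b,z)=b+\frac1{I-1}\frac{G(b|z)}{g(b|z)}. \tag{3}$$

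**Assumption A1.** *Auctions are independent and identically distributed. Given $Z_\ell$, the values are independent draws from $F(\cdot|Z_\ell)$, and (1) holds.*

**Assumption A2.**

(i) *The support of $I$ is a finite subset of $\{2,3,\dots\}$. Given $I$, the density of $X$ on $[0,1]^d$ is bounded above and away from zero.*

(ii) *For each $I$, $Q(u|x,I)$ has $R+1$ continuous partial derivatives on $[0,1]^{d+1}$, where $R>d+1$, and $\partial Q/\partial u>0$. Its values lie in a known compact interval $\mathcal V$.*

Part (ii) is AGV's smoothness condition in quantile form, with the addition that $\mathcal V$ is known.

### 2.2 The Two Step Estimator

Let $A(z)$ be a bounded matrix of instruments and $\Omega$ a positive definite weighting matrix. Write $M_1=\partial M/\partial v$ and $D(z)=E[\partial M(V,Z;\theta_0)/\partial\theta^T\mid Z=z]$.

**Assumption A3.**

(i) *$\theta_0$ is interior to a compact set $\Theta$, and $M$ is infinitely differentiable in $(v,x,\theta)$ on a neighborhood of $\mathcal V\times[0,1]^d\times\Theta$.*

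(ii) *$E[A(Z)M(V,Z;\theta)]=0$ only at $\theta_0$, and $\Gamma=E[A(Z)D(Z)]$ has full column rank.*

The infeasible estimator $\tilde\theta$ minimizes $S_L(\theta)^T\Omega S_L(\theta)$ over $\Theta$, where

$$S_L(\theta)=\frac1L\sum_\ell A(Z_\ell)\frac1{I_\ell}\sum_pM(V_{p\ell},Z_\ell;\theta).$$

Our feasible estimator differs from AGV's. It corrects the moments for the first step and splits the sample, following Newey (1994) and Chernozhukov et al. (2022). Both of its steps use one identity. By (3) and Fubini's theorem, for bounded $a$,

$$E[a(B,Z)(V-B)\mid Z]=\frac1{I-1}E\left[\int_B^{\bar b(Z)}a(t,Z)\,dt\;\Big|\;Z\right]. \tag{4}$$

For a trial inverse strategy $\phi(b,z)$ and a trial endpoint $\beta(z)$, both with values in $\mathcal V$, define

$$\psi(b,z;\theta,\phi,\beta)=M(\phi(b))-M_1(\phi(b))\,[\phi(b)-b]+\frac1{I-1}\int_b^{\beta(z)}M_1(\phi(t))\,dt, \tag{5}$$

where $z$ and $\theta$ are suppressed on the right. Then (4) gives

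$$E[\psi(B,Z;\theta,\phi,\bar b)\mid Z]=E\big[M(\phi(B))+M_1(\phi(B))\{V-\phi(B)\}\mid Z\big]. \tag{6}$$

The right side differs from $E[M(V,Z;\theta)\mid Z]$ by a second-order Taylor remainder.

*First step.* Divide each side of $\mathcal V\times[0,1]^d$ into $N=\lceil L^{1/(2d+4)}\rceil$ equal parts. Let $\mathcal P$ be the finite class of functions that, for each $I$ and on each cell, are polynomials of degree at most $R$ with coefficients in $L^{-1}\mathbb Z\cap[-L,L]$, truncated to $\mathcal V$. Let $\mathcal P_0$ be the analogous class of functions of $z$ alone.

Split the auctions into two halves. On each half, let $\hat\beta$ minimize $\sum_I\int\beta(x,I)\,dx$ over $\beta\in\mathcal P_0$ subject to $\beta(Z_\ell)\ge B_{1\ell}$ for all $\ell$ in that half. Let $\hat\xi$ minimize, over $\phi\in\mathcal P$, the half-sample average of

$$\phi(B_{1\ell},Z_\ell)^2-2B_{1\ell}\,\phi(B_{1\ell},Z_\ell)-\frac2{I_\ell-1}\int_{B_{1\ell}}^{\hat\beta(Z_\ell)}\phi(t,Z_\ell)\,dt. \tag{7}$$

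The estimator $\hat\beta$ is an envelope of the kind used by Korostelev and Tsybakov (1993) and GPV. By (4), criterion (7) is a least squares fit to the unobserved values. Pinkse and Schurter (2019) use a related criterion on the scale of winning probabilities.

*Second step.* Put $\hat\psi_\ell(\theta)=I_\ell^{-1}\sum_p\psi(B_{p\ell},Z_\ell;\theta,\hat\xi,\hat\beta)$, with $(\hat\xi,\hat\beta)$ taken from the half that does not contain $\ell$. The feasible estimator $\hat\theta$ minimizes $\hat S_L(\theta)^T\Omega\hat S_L(\theta)$, where $\hat S_L(\theta)=L^{-1}\sum_\ell A(Z_\ell)\hat\psi_\ell(\theta)$.

## 3 Asymptotic Properties

### 3.1 Asymptotic Normality

Define

$$r(v,z)=M(v,z;\theta_0)-E[M(V,z;\theta_0)\mid V\le v,\,Z=z],\qquad\rho(v,z)=M_1(v,z;\theta_0)\,[v-s(v,z)].$$

Thus $r$ compares a bidder with those below her, and $\rho$ is her bid shading measured in units of the moment. Put

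$$\Lambda_V(z)=E[rr^T\mid Z=z],\qquad\Lambda_B(z)=E[(r-\rho)(r-\rho)^T\mid Z=z]. \tag{8}$$

**Proposition 1.** *Under A1–A3, $\Lambda_V(Z)$ is the conditional variance of $M(V,Z;\theta_0)$ and $\Lambda_B(Z)$ is that of $\psi(B,Z;\theta_0,\xi,\bar b)$. Moreover,*

$$\sqrt L(\tilde\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma_V),\qquad\sqrt L(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,\Sigma_B),$$

*where $\Sigma_j=H\,E[I^{-1}A\Lambda_jA^T]\,H^T$ for $j\in\{V,B\}$ and $H=(\Gamma^T\Omega\Gamma)^{-1}\Gamma^T\Omega$.*

Passing from values to bids therefore replaces $r$ by $r-\rho$.

**Remark.** $\Sigma_B$ is not the variance displayed in AGV's Proposition 2. That expression changes when the moment function is multiplied by a constant, although their estimator does not. We do not use it.

### 3.2 Efficiency

Let $J_j=E[I\,D^T\Lambda_j^{-1}D]$. For observed values the efficiency bound is $J_V^{-1}$ (Chamberlain, 1987). The model for bids is nonregular, because $\bar b$ depends on $F$, but its bound has the same form.

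**Proposition 2.** *Let A1–A3 hold and let $\Lambda_B(z)$ be nonsingular for all $z$.*

(i) *There are smooth parametric submodels through the true distribution, indexed by $\theta$ and satisfying (1) and A2, whose Fisher information from one auction's bids is arbitrarily close to $J_B$. Hence an estimator that is regular along these submodels has asymptotic variance at least $J_B^{-1}$.*

(ii) *One Newton step from $\hat\theta$, with an estimate of the instruments $A^*=I\,D^T\Lambda_B^{-1}$, gives a regular estimator $\hat\theta^*$ such that $\sqrt L(\hat\theta^*-\theta_0)\xrightarrow{d}\mathcal N(0,J_B^{-1})$.*

The singular case is easy to describe. For a vector $c$, put $m=c^TM(\cdot,z;\theta_0)$. At the true $(\xi,\bar b)$ and at $b=s(v)$, the derivative of $c^T\psi$ in $v$ is

$$(v-s(v))\big[(I-2)\,m'(v)f(v)/F(v)-m''(v)\big].$$

So $c^T\Lambda_B(z)c=0$ exactly when $m'$ is a multiple of $F^{I-2}$ on the support. This never happens in the log regression. It always happens for the mean with two bidders, where it reflects the known identity $E[V|Z]=\bar b(Z)$. Proposition 1 covers singular cases too.

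### 3.3 Bids versus Values

Fix $I\ge2$ and a smooth, nonconstant real function $m$ on $\mathcal V$. For a distribution $F$ satisfying A2(ii) without covariates, let $\sigma_V^2(F)$ and $\sigma_B^2(F)$ be the quantities (8) for the moment $m(v)-\theta$. Let $\kappa(m)$ be the smallest $\kappa\ge0$ such that

$$|m(v)-m(w)-m'(v)(v-w)|\le\kappa\,|m(v)-m(w)|\qquad\text{for all }w<v\text{ in }\mathcal V, \tag{9}$$

with $\kappa(m)=\infty$ if there is none. The condition $\kappa(m)\le1$ says that, to the left of any point, the tangent line at that point approximates $m$ at least as well as the horizontal line does.

**Proposition 3.**

(i) *If $\kappa(m)\le1$, then $\sigma_B(F)<\sigma_V(F)$ for every $F$ with $\sigma_V(F)>0$.*

(ii) *If $\kappa(m)>1$, then the supremum of $\sigma_B(F)/\sigma_V(F)$ over such $F$ equals $\kappa(m)$. It is unchanged if $F$ must have a positive, infinitely differentiable density on $\mathcal V$.*

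Neither the condition nor the worst case depends on $I$. Applying part (i) at each $z$ gives the comparison in model (1).

**Corollary 1.** *Let A1–A3 hold with $q=1$. Suppose that, for each $z$, the function $M(\cdot,z;\theta_0)$ has $\kappa\le1$ and is not constant on the support of $F(\cdot|z)$. Then $\Sigma_V-\Sigma_B$ is positive definite, whatever $A$ and $\Omega$. If $\Lambda_B(z)>0$ for all $z$, then $J_V^{-1}-J_B^{-1}$ is positive definite as well.*

The restriction to a scalar moment is needed. If two moment functions have linearly independent derivatives, some linear combination of them is not monotone. The proof of Proposition 3 shows that this combination has $\kappa=\infty$, so the matrix inequality $\Lambda_B\le\Lambda_V$ fails for some $F$.

## 4 Examples

### 4.1 Concave Moments

If $m$ is increasing and concave, then $0\le m'(v)(v-w)\le m(v)-m(w)$ for $w<v$, so $\kappa(m)\le1$. Inequality (A.4) in the Appendix then gives $0\le\rho\le r$, and therefore

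$$\sigma_V^2-\sigma_B^2=E[\rho(2r-\rho)]\ge E[\rho^2].$$

For $m=\ln$ on $\mathcal V\subset(0,\infty)$, the gain is at least $E[(1-B/V)^2]$, the mean squared proportional markdown. By (2), $\rho$ decreases to zero as $I$ grows, so $\sigma_B$ increases to $\sigma_V$. An individual bid is most informative when competition is weakest.

With two bidders (A.4) is an equality, so averaging (9) over $w$ gives $\sigma_B\le\kappa(m)\sigma_V$. If values vary by a factor of at most two, then $\kappa(\ln)\le1-1/(2\ln2)<0.28$. One bid is then worth more than twelve observed values, whatever their distribution.

### 4.2 Powers

For the mean, (5) gives $\sigma_B=\frac{I-2}{I-1}\operatorname{sd}(B)$. Minkowski's inequality applied to (A.1) gives $\operatorname{sd}(B)\le\sigma_V(I-1)\int_0^1t^{I-5/2}dt$. Hence, for every $F$,

$$\sigma_B\le\frac{2I-4}{2I-3}\,\sigma_V.$$

For $m(v)=v^k$ on $[0,1]$, with $k$ a positive integer, the ratio $m'(v)(v-w)/[m(v)-m(w)]$ lies in $[1,k]$ and equals $k$ at $w=0$. So $\kappa=k-1$. Bids always win for the first two moments, while for the third the variance ratio can approach four. With uniform values, $r=kv^k/(k+1)$ and $\rho=kv^k/I$, so $\sigma_B/\sigma_V=|1-(k+1)/I|$.

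### 4.3 Procurement

A low-bid auction is the same model with $V$ equal to minus the cost. If the highest possible cost is $y$ times the lowest, the log cost has $\kappa=(y-1)/\ln y-1$. Bids therefore beat observed costs for every distribution if and only if $y-1\le2\ln y$, that is, $y\le3.51\ldots$ In sales no bound on the range is needed.

## 5 Extensions

In this section there are no covariates, $I\ge2$ is fixed, and the parameter is $\theta=E[m(V_1)]$.

### 5.1 The Symmetric Affiliated Private Value Model

Let $(V_1,\dots,V_I)$ have density $f$ on $[0,1]^I$. Any other known interval can be rescaled to $[0,1]$. Fix an integer $R\ge3$ and a constant $K_f>1$. Let $\mathcal F$ be the class of exchangeable densities such that:

- $f\ge1/K_f$;
- the partial derivatives of $f$ of orders $0,\dots,R$ are continuous and bounded in absolute value by $K_f$;
- $f$ is affiliated, that is, $\partial^2\ln f/\partial v_i\partial v_j\ge0$ for $i\ne j$.

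For a symmetric function $\pi$ of $I$ nonnegative arguments, define

$$\alpha_\pi(b)=\int_{[0,1]^{I-1}}\pi(b,bw)\,dw,\qquad\gamma_\pi(b,y)=(I-1)\int_{[0,1]^{I-2}}\pi(b,y,yw)\,dw,$$

with $\gamma_\pi=\pi$ when $I=2$. If $\pi$ is a density, the first coordinate and the maximum of the others have joint density $y^{I-2}\gamma_\pi(b,y)$. On the event that it is the largest, the first coordinate has subdensity $b^{I-1}\alpha_\pi(b)$.

Bidders play the symmetric equilibrium of Milgrom and Weber (1982), which is the unique bounded solution of

$$v\,s'(v)=\frac{\gamma_f(v,v)}{\alpha_f(v)}\,[v-s(v)]. \tag{10}$$

Let $g$ be the joint density of the bids. By a change of variables, (10) is equivalent to the inversion formula of Li, Perrigne and Vuong (2002),

$$\xi(b)=b+b\,\frac{\alpha_g(b)}{\gamma_g(b,b)}. \tag{11}$$

**Proposition 4.** *Let $m$ be twice continuously differentiable on $[0,1]$, with $m'$ nowhere zero. There are constants $0<c<C<\infty$ such that, for all large $L$,*

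$$c\,\epsilon_L\le\inf_{\hat\theta}\sup_{f\in\mathcal F}E_f|\hat\theta-\theta(f)|\le C\epsilon_L,\qquad\epsilon_L=\begin{cases}L^{-R/(2R+1)},&2\le I\le5,\\ L^{-(R+2)/(2R+I)},&I\ge6.\end{cases}$$

*The infimum is over all estimators based on all the bids from $L$ auctions.*

With observed values, a sample mean has rate $L^{-1/2}$. The lower bound persists if one adds covariates independent of the values, so it also applies to the restriction $E[m(V)-\theta\mid Z]=0$. Since $K_f$ may be arbitrarily close to one, arbitrarily weak affiliation is enough.

The two regimes arise because (11) uses the bid density at ties for the highest bid. Near-ties of width $h$ at bid levels of order $t$ have probability of order $ht^{I-1}$. A perturbation of height $h^R$ on this set cannot be reliably detected if $Lh^{2R+1}t^{I-1}\le1$, and it moves $\theta$ by about $t^2h^R$. With few bidders the worst $t$ is a constant. This gives the rate that Chen and Gao (2025) find for integrals over sets of codimension one. With six or more bidders, auctions in which everyone bids low are so rare that the worst $t$ is of order $h$.

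### 5.2 The Asymmetric IPV Model

Now let values be independent with bidder-specific distributions, and let identities be observed. Suppose the bid distributions $G_1,\dots,G_I$ are continuous, have a common compact interval as support, and have positive, continuously differentiable densities $g_j$ in its interior. Suppose also that each inverse strategy

$$\xi_j(b)=b+\Big[\sum_{i\ne j}g_i(b)/G_i(b)\Big]^{-1}$$

takes values in $\mathcal V$ and has a positive derivative in the interior.

**Proposition 5.** *Let $m$ be continuously differentiable on $\mathcal V$. An estimator of $E[m(V_1)]$ from the bids that is regular along smooth submodels with fixed bid support has asymptotic variance at least*

$$\operatorname{Var}[m(V_1)]+\sum_{j=2}^I\int\left[m'(\xi_1(b))\,(\xi_1(b)-b)^2\,\frac{g_1(b)}{G_j(b)}\right]^2dG_j(b).$$

The first term is the variance of the infeasible sample mean. The second is positive unless $m(V_1)$ is constant. For the mean value, efficiency bounds without symmetry were obtained by Pinkse and Schurter (2019). The contrast with Proposition 3 shows the role of symmetry. Without it, a bidder's shading is learned from her rivals' bids, which add independent noise. With it, the shading is learned from the same bids that enter the moment, and the two errors can offset each other.

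## 6 Conclusions

Whether unobserved values are a statistical handicap depends on the model and on the moment. With symmetric independent values, the number $\kappa(m)$ decides whether bids are always better, and otherwise gives the worst-case loss. Asymmetry reverses the ranking for bidder-specific moments. Affiliation removes the parametric rate, and from six bidders on it creates a curse of dimensionality in the number of bidders.

We have not shown that the bound of Proposition 5 is attained for nonlinear moments, and the upper bound of Proposition 4 does not cover covariates. The finite sieve of Section 2.2 was chosen to keep the proofs short, not for ease of computation.

## Appendix: Proofs of Asymptotic Properties

The letters $c$ and $C$ denote positive constants that may change from line to line. We begin with three preliminary results.

**Lemma A1.** *Under A2, $g$ is bounded above and away from zero on its support. The functions $\bar b$ and $\xi$ have $R+1$ continuous derivatives, and $\xi$ extends to such a function on $\mathcal V\times[0,1]^d$.*

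*Proof.* Integrating (2) by parts shows that the bid quantile function is

$$Q_B(u|z)=(I-1)\int_0^1t^{I-2}Q(ut|z)\,dt. \tag{A.1}$$

So $Q_B$ has $R+1$ continuous derivatives and $\partial Q_B/\partial u>0$ on the closed cube. The claims follow from $\bar b=Q_B(1|\cdot)$ and $\xi=Q\circ Q_B^{-1}$. For the extension, extend $Q$ and $Q_B$ slightly beyond the cube and multiply $\xi$ by a smooth cutoff. ∎

The next lemma is the reversed-time form of the hazard identities of Ritov and Wellner (1988) and Efron and Johnstone (1990). Define

$$Ta(u)=a(u)-\frac1u\int_0^ua(t)\,dt,\qquad T^*a(u)=a(u)-\int_u^1\frac{a(t)}t\,dt.$$

These operators are bounded on $L^2[0,1]$ by Hardy's inequality, and adjoint by Fubini's theorem.

**Lemma A2.** *$TT^*a=a$ and $T^*Ta=a-\int_0^1a$. Hence, for vector-valued $a$, the variance of $a$ under the uniform law is $\int(Ta)(Ta)^T$, and $\int(T^*a)(T^*a)^T=\int aa^T$.*

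*Proof.* Fubini's theorem gives $\int_0^uT^*a=-u\int_u^1a(t)\,dt/t$, which yields the first identity. The function $u^{-1}\int_0^ua$ has derivative $Ta(u)/u$, and integrating this over $[u,1]$ yields the second. The rest follows by adjointness. ∎

Put $\delta_L=L^{-(d+3)/(2d+4)}\ln L$, so that $\sqrt L\,\delta_L\to0$. The norms in the next lemma are taken under the law of $(B,Z)$.

**Lemma A3.** *Under A1–A2, $\|\hat\beta-\bar b\|_1+\|\hat\xi-\xi\|_2^2=O_p(\delta_L)$.*

*Proof.* Both sieves have log-cardinality $O(N^{d+1}\ln L)=O(L\delta_L)$. Since $R+1\ge d+3$, we have $N^{-(R+1)}+L^{-1}=O(\delta_L)$. By Lemma A1 and Taylor's theorem, there is $\beta_0\in\mathcal P_0$ with $\bar b\le\beta_0\le\bar b+C\delta_L$. Likewise there is $\phi_0\in\mathcal P$ with $|\phi_0-\xi|\le C\delta_L$ on the support of $(B,Z)$.

Let $\mathbb P_n$ denote the half-sample average. Consider a uniformly bounded class of functions $a$, with log-cardinality $O(L\delta_L)$, that satisfy $Ea^2\le C\,Ea$. Bernstein's inequality and a union bound show that, with probability tending to one,

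$$|\mathbb P_na-Ea|\le\tfrac12Ea+C\delta_L\quad\text{for all }a\text{ in the class}. \tag{A.2}$$

Apply (A.2) to the indicators $\mathbf 1\{b>\beta(z)\}$, $\beta\in\mathcal P_0$. Their sample average is zero at $\hat\beta$. Also $\Pr(B>\beta(Z)\mid Z)\ge c\,(\bar b-\beta)_+(Z)$ by Lemma A1. Thus $\sum_I\int(\bar b-\hat\beta)_+dx=O_p(\delta_L)$. Since $\beta_0$ satisfies the constraints, $\sum_I\int(\hat\beta-\bar b)\,dx\le C\delta_L$. Together these bounds give $\|\hat\beta-\bar b\|_1=O_p(\delta_L)$.

Next, (A.2) applied to $|\beta-\bar b|$ gives $\mathbb P_n|\hat\beta-\bar b|=O_p(\delta_L)$. Let $a_\phi$ be (7) with $\bar b$ in place of $\hat\beta$. This replacement changes the criterion by $O_p(\delta_L)$, uniformly in $\phi$, so

$$\mathbb P_n(a_{\hat\xi}-a_\xi)\le\mathbb P_n(a_{\phi_0}-a_\xi)+O_p(\delta_L).$$

By (4), $E(a_\phi-a_\xi)=\|\phi-\xi\|_2^2$. Since $g\ge c$, the Cauchy–Schwarz inequality gives $E(a_\phi-a_\xi)^2\le C\|\phi-\xi\|_2^2$. A third use of (A.2) yields $\frac12\|\hat\xi-\xi\|_2^2\le\frac32\|\phi_0-\xi\|_2^2+O_p(\delta_L)=O_p(\delta_L)$. ∎

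### Proof of Proposition 1

*Step 1: the variances.* Fix $z$ and regard $M$, $r$, $\rho$ and $\psi$, at the true parameters, as functions of the rank $u=F(v|z)=G(b|z)$. Then $r=TM$. By (3), $db/(I-1)=(\xi-b)\,du/u$, so the last term of (5) equals $\int_u^1\rho(t)\,dt/t$. Therefore

$$\psi=M-T^*\rho,\qquad T\psi=r-\rho. \tag{A.3}$$

Lemma A2 shows that the conditional variances of $M$ and $\psi$ are $\Lambda_V$ and $\Lambda_B$.

*Step 2: the first step is negligible.* Let $\psi_\ell(\theta)$ be $\hat\psi_\ell(\theta)$ computed with the true $(\xi,\bar b)$, and put $S^\circ_L(\theta)=L^{-1}\sum_\ell A(Z_\ell)\psi_\ell(\theta)$. By (6), $E[\psi_\ell(\theta)|Z_\ell]=E[M(V_{1\ell},Z_\ell;\theta)|Z_\ell]$ for every $\theta$.

Uniformly in $\theta$, the difference $\hat\psi_\ell-\psi_\ell$ and its derivative in $\theta$ are bounded by $Ce_\ell$, where

$$e_\ell=\sum_p|\hat\xi-\xi|(B_{p\ell},Z_\ell)+\int|\hat\xi-\xi|(t,Z_\ell)\,dG(t|Z_\ell)+|\hat\beta-\bar b|(Z_\ell).$$

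Let $E'$ denote expectation given the half that does not contain $\ell$. Lemma A3 gives $E'e_\ell^2=O_p(\delta_L)$. Hence $\hat S_L-S_L^\circ$ and its derivative are $o_p(1)$, uniformly in $\theta$. By (6) and Taylor's theorem,

$$E'\big|E'[\hat\psi_\ell(\theta_0)-\psi_\ell(\theta_0)\mid Z_\ell]\big|\le C\big(\|\hat\xi-\xi\|_2^2+\|\hat\beta-\bar b\|_1\big)=O_p(\delta_L).$$

The contribution of each half to $\sqrt L\,(\hat S_L-S_L^\circ)(\theta_0)$ thus has conditional mean $O_p(\sqrt L\delta_L)$ and conditional variance $O_p(\delta_L)$. It is therefore $o_p(1)$.

*Step 3: the limit.* By Step 2 and the uniform law of large numbers, $\hat S_L(\theta)$ and its derivative converge uniformly in probability to $E[AM(V,Z;\theta)]$ and its derivative. So $\hat\theta$ is consistent, by A3. Expanding the first-order condition gives

$$\sqrt L(\hat\theta-\theta_0)=-H\sqrt L\,S_L^\circ(\theta_0)+o_p(1).$$

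Given $Z_\ell$, the vector $\psi_\ell(\theta_0)$ has mean zero and variance $\Lambda_B(Z_\ell)/I_\ell$, and the central limit theorem applies. The same argument with $M$ in place of $\psi$ covers $\tilde\theta$. ∎

### Proof of Proposition 2

By (A.1), $r-\rho$ is continuous in $(u,x)$ on the closed cube. So $\Lambda_B$ is continuous and uniformly nonsingular. The matrix $J_B$ is nonsingular because $\Gamma$ has full column rank.

*Step 1: perturbed equilibria.* Let $a(u,z)\in\mathbb R^q$ be infinitely differentiable and vanish for $u$ near 0 and 1. For small $\eta\in\mathbb R^q$, put

$$U_\eta(u)=u\exp\Big(-\eta^T\!\int_u^1a(t,z)\,\frac{dt}t\Big),\qquad G_\eta=U_\eta\circ G.$$

Then $G_\eta$ is a distribution with the same support as $G$, and $g_\eta/G_\eta=(1+\eta^Ta)\,g/G$. To the bid $Q_B(u)$, formula (3) for $G_\eta$ assigns the value

$$v_\eta(u)=Q_B(u)+\frac{Q(u)-Q_B(u)}{1+\eta^Ta(u,z)}.$$

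For small $\eta$ this function has a positive derivative and the same endpoints as $Q$. Let $F_\eta$ have quantile function $v_\eta\circ U_\eta^{-1}$. The strategy $s_\eta=Q_B\circ v_\eta^{-1}$ satisfies $(s_\eta F_\eta^{I-1})'=v\,(F_\eta^{I-1})'$, so it is the equilibrium (2) for $F_\eta$. Its bid distribution is $G_\eta$.

The likelihood ratio of one bid is $U_\eta'(u)$. At $\eta=0$ the score is $T^*a$, and by Lemma A2 the information is $\int aa^Tdu$.

*Step 2: imposing the restriction.* Under $F_\eta$ the conditional moment is

$$\Phi(\eta,\theta,z)=\int_0^1M(v_\eta(u),z;\theta)\,U_\eta'(u)\,du.$$

This function has $R+1$ continuous derivatives and vanishes at $(0,\theta_0,z)$. There its derivative in $\theta$ is $D(z)$, and its derivative in $\eta$ is

$$\Pi(z)=\int M\,(T^*a)^Tdu-\int\rho\,a^Tdu=\int(r-\rho)\,a^Tdu.$$

Choose $a$ so that $\sup_z\int|a-(r-\rho)|^2du$ is small. Then $\Pi$ and $\int aa^Tdu$ are uniformly close to $\Lambda_B$. By the implicit function theorem and compactness, for $\theta$ near $\theta_0$ the equation $\Phi=0$ has a solution $\eta(\theta,z)$ with $R+1$ continuous derivatives. It satisfies $\eta(\theta_0,z)=0$ and $\partial\eta/\partial\theta^T=-\Pi^{-1}D$ at $\theta_0$.

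Keep the law of $Z$ fixed. The distributions $F_{\eta(\theta,z)}(\cdot|z)$ satisfy A2, and they satisfy (1) with parameter $\theta$. Their bid likelihood ratios are bounded away from zero and have bounded first and second derivatives in $\theta$. The submodel is therefore differentiable in quadratic mean, with information

$$J=E\Big[I\,(\Pi^{-1}D)^T\Big(\int aa^Tdu\Big)\Pi^{-1}D\Big].$$

This tends to $J_B$ as $a$ approaches $r-\rho$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator is $\mathcal N(0,J^{-1})$ convolved with another law. This proves (i). Perturbing $F$ directly gives the same calculation with $\rho=0$, and hence the bound $J_V^{-1}$ for values.

*Step 3: attaining the bound.* Apply Section 2.2 to each half on its own, splitting it again, to obtain $\check\theta$ and $\check\psi_\ell$. Within that half, group auctions by $I$ and by cubes in $x$ of side $1/\lceil\ln L\rceil$. Estimate $D$ and $\Lambda_B/I$ by the group averages of $\partial\check\psi_\ell(\check\theta)/\partial\theta^T$ and $\check\psi_\ell(\check\theta)\check\psi_\ell(\check\theta)^T$. Let $\hat A$ be the resulting estimate of $A^*$.

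With probability tending to one, every group contains at least $cL/\ln^dL$ auctions. By the proof of Proposition 1, replacing $\check\psi_\ell$ and $\check\theta$ by $\psi_\ell$ and $\theta_0$ changes all group averages by $O_p(\delta_L^{1/2}\ln^dL)$. Hoeffding's inequality and the uniform continuity of $D$ and $\Lambda_B$ then give $\sup_z|\hat A-A^*|=o_p(1)$.

For auction $\ell$ use the $\hat A$ from the other half, and set

$$\hat\theta^*=\hat\theta-\Big[\sum_\ell\hat A(Z_\ell)\frac{\partial\hat\psi_\ell(\hat\theta)}{\partial\theta^T}\Big]^{-1}\sum_\ell\hat A(Z_\ell)\hat\psi_\ell(\hat\theta).$$

Step 2 of the preceding proof applies with $\hat A$ in place of $A$. In addition, each half's contribution to $L^{-1/2}\sum_\ell(\hat A-A^*)(Z_\ell)\psi_\ell(\theta_0)$ has conditional mean zero and conditional variance $o_p(1)$. Since $E[A^*D]=J_B$ and $\hat\theta$ is $\sqrt L$-consistent,

$$\sqrt L(\hat\theta^*-\theta_0)=-J_B^{-1}L^{-1/2}\sum_\ell A^*(Z_\ell)\psi_\ell(\theta_0)+o_p(1).$$

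The leading term has variance $J_B^{-1}$. By (A.3), $\int\psi\,(T^*a)^Tdu=\Pi$, so the covariance of the influence function with the score of any submodel from Step 2 is the identity matrix. Le Cam's third lemma gives regularity along these submodels. ∎

### Proof of Proposition 3 and Corollary 1

*Step 1: if $\kappa(m)<\infty$, then $m$ is monotone.* Otherwise, after changing the sign of $m$ if needed, there are $v_1<v_0<v_2$ such that $v_0$ maximizes $m$ on $[v_1,v_2]$ and $m(v_0)>\mu=\max\{m(v_1),m(v_2)\}$. Let $v_3$ be the first point after $v_0$ at which $m=\mu$. Every value taken by $m$ on $(v_0,v_3)$ is also taken on $[v_1,v_0]$. By (9), $m'=0$ on $(v_0,v_3)$, which contradicts $m(v_0)>m(v_3)$.

*Step 2: the upper bound.* Let $\kappa=\kappa(m)<\infty$. By Step 1 we may take $m$ nondecreasing. Then (9) gives

$$0\le m'(v)(v-w)\le(1+\kappa)[m(v)-m(w)]\qquad\text{for }w<v.$$

By (2),

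$$0\le v-s(v)\le\int_{-\infty}^v\frac{F(w)}{F(v)}\,dw=E[v-V\mid V\le v]. \tag{A.4}$$

Hence

$$0\le\rho(v)\le E[m'(v)(v-V)\mid V\le v]\le(1+\kappa)\,r(v).$$

It follows that $|r-\rho|\le\max(1,\kappa)\,r$, and so $\sigma_B\le\max(1,\kappa)\,\sigma_V$.

Suppose $\kappa\le1$ and $\sigma_V>0$. Then $m'>0$ on an open subinterval of the support. For $v$ in that interval we have $\rho(v)>0$ and

$$2r(v)-\rho(v)\ge E\big[2\{m(v)-m(V)\}-m'(v)(v-V)\mid V\le v\big]>0,$$

because the integrand is nonnegative, and is positive for $V$ just below $v$. Thus $\sigma_V^2-\sigma_B^2=E[\rho(2r-\rho)]>0$. This proves (i) and the upper bound in (ii).

*Step 3: sharpness.* Let $0<\kappa'<\kappa(m)$, and choose $w<v$ at which (9) fails with constant $\kappa'$. Put $\Delta=m(v)-m(w)$ and $\Delta'=m'(v)(v-w)$, so that $|\Delta-\Delta'|>\kappa'|\Delta|$. In terms of ranks,

$$r(u)=m(Q(u))-\int_0^1m(Q(ut))\,dt,\qquad\rho(u)=m'(Q(u))\,[Q(u)-Q_B(u)],$$

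with $Q_B$ given by (A.1). These formulas define $\sigma_V$ and $\sigma_B$ for any nondecreasing $Q$ with values in $\mathcal V$. By dominated convergence, both are continuous under almost everywhere convergence of $Q$.

Take $Q=w$ on $[0,1-\varepsilon]$ and $Q=v$ on $(1-\varepsilon,1]$. Then $r=\rho=0$ on the first interval, and on the second

$$r(u)=\Delta\,\frac{1-\varepsilon}u,\qquad\rho(u)=\Delta'\Big(\frac{1-\varepsilon}u\Big)^{I-1}.$$

As $\varepsilon\to0$, $\sigma_V^2/\varepsilon\to\Delta^2$ and $\sigma_B^2/\varepsilon\to(\Delta-\Delta')^2$. So $\sigma_B>\kappa'\sigma_V$ for some $\varepsilon$. This step function is an almost everywhere limit of infinitely differentiable maps of $[0,1]$ onto $\mathcal V$ with positive derivative. Hence $\sigma_B>\kappa'\sigma_V$ for one of those maps, and for it $\sigma_V>0$ because $m$ is not constant on $\mathcal V$. This proves (ii).

*Step 4: the corollary.* By (i), $\Lambda_B(z)<\Lambda_V(z)$ for all $z$. For a vector $e\ne0$,

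$$e^T(\Sigma_V-\Sigma_B)e=E\big[I^{-1}(e^THA)^2(\Lambda_V-\Lambda_B)\big].$$

When $\Lambda_B>0$ we also have

$$e^T(J_B-J_V)e=E\big[I\,(De)^2(\Lambda_B^{-1}-\Lambda_V^{-1})\big].$$

Since $E[HAD]$ is the identity matrix, neither $e^THA$ nor $De$ vanishes almost surely. Both expressions are therefore positive, and inversion reverses the order of $J_B$ and $J_V$. ∎

### Proof of Proposition 4

Constants depend only on $I$, $R$, $K_f$ and $m$. We write $\|\cdot\|_{C^k}$ for the largest supremum norm among partial derivatives of order at most $k$. Put $\tau=L^{-1/(2R+I)}$.

*Step 1: regularity of the bids.* Let $\lambda(v)=\gamma_f(v,v)/\alpha_f(v)$. Then $\lambda\ge c$ and $\|\lambda\|_{C^R}\le C$. Solving (10) gives $v-s(v)=v\,\zeta(v)$ and $s'=\lambda\zeta$, where

$$\zeta(v)=\int_0^1\exp\Big(-\int_u^1\lambda(vw)\,\frac{dw}w\Big)du\ \ge\ \frac1{1+\max\lambda}.$$

For $1\le j\le R$, the $j$th derivative in $v$ of the inner integral is $\int_u^1w^{j-1}\lambda^{(j)}(vw)\,dw$, which is bounded uniformly in $u$. So $\|\zeta\|_{C^R}\le C$. It follows that $s'\ge c$, that $s$ and $\xi$ have bounded $C^{R+1}$ norms, and that $\bar b=s(1)\in[c_0,1]$ for a known $c_0>0$.

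The bid density $g(b)=f(\xi(b_1),\dots,\xi(b_I))\prod_j\xi'(b_j)$ therefore satisfies $g\ge c$ and $\|g\|_{C^R}\le C$ on $[0,\bar b]^I$. Hence $\alpha_g$ and $\gamma_g$ have bounded $C^R$ norms and take values in a known interval $[c_1,C_1]$ with $c_1>0$. If $f$ is infinitely differentiable, so are $\xi$ and $g$.

*Step 2: the upper bound.* Let

$$t(b)=b+\tau,\qquad h(b)=\big(L\,t(b)^{I-1}\big)^{-1/(2R+1)}.$$

Note that $h(b)\le h(0)=\tau$. Take a bounded kernel $K$ supported on $[1,2]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<R$. Put $K_b(y)=h(b)^{-1}K(\pm(y-b)/h(b))$, with the plus sign if $b\le c_0/2$ and the minus sign otherwise. For large $L$ and all $b\in[0,\bar b]$, the support of $K_b$ lies in $[0,\bar b]$. For $y$ in that support,

$$c\,t(b)\le y\le C\,t(b),\qquad c\,h(b)\le h(y)\le C\,h(b). \tag{A.5}$$

For the lower bound on $y$, use $y\ge b/2$ when $b\ge\tau$, and $y\ge h(b)\ge c\tau$ when $b<\tau$.

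Let $Y_\ell=\max_{p\ge2}B_{p\ell}$. From the first $n=\lfloor L/2\rfloor$ auctions compute

$$\hat\alpha(b)=\frac1n\sum_\ell B_{1\ell}^{1-I}\,\mathbf 1\{Y_\ell\le B_{1\ell}\}K_b(B_{1\ell}),\qquad\hat\gamma(b)=\frac1n\sum_\ell Y_\ell^{2-I}K_b(B_{1\ell})K_b(Y_\ell).$$

These estimate $\alpha=\alpha_g(b)$ and $\gamma=\gamma_g(b,b)$. Truncate both estimates to $[c_1/2,2C_1]$ and insert them in (11) to get $\hat\xi(b)$. Extend $m$ to a twice continuously differentiable function on $\mathbb R$. Let $\hat\theta$ be the average of $m(\hat\xi(B_{1\ell}))$ over the remaining auctions. If $\bar g$ is the marginal bid density, then $E|\hat\theta-\int m(\hat\xi)\,\bar g\,db|\le CL^{-1/2}$.

By Step 1 and Taylor's theorem, $\hat\alpha(b)$ and $\hat\gamma(b)$ have bias $O(h^R)$. By (A.5) and $Lt^{I-1}h^{2R+1}=1$,

$$\operatorname{Var}\hat\alpha(b)\le\frac C{Lt^{I-1}h}=Ch^{2R},\qquad\operatorname{Var}\hat\gamma(b)\le\frac C{Lt^{I-2}h^2}=Cth^{2R-1}.$$

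In particular, both mean squared errors are $O(h^R)$. With the bounded weights $w_1=m'(\xi)/\gamma$ and $w_2=-m'(\xi)\alpha/\gamma^2$,

$$\big|m(\hat\xi)-m(\xi)-bw_1(\hat\alpha-\alpha)-bw_2(\hat\gamma-\gamma)\big|\le Cb\big[(\hat\alpha-\alpha)^2+(\hat\gamma-\gamma)^2\big].$$

If there is no truncation, this is Taylor's theorem. Otherwise one of the two errors is at least $c_1/2$, and the bound follows from $|\hat\xi-\xi|\le Cb$. Now integrate against $\bar g$. The remainder and the bias of the linear terms together contribute at most $C\int_0^1th^Rdb$.

It remains to bound the variance of the integrated linear terms. The variable $\int bw_2\bar g\,\hat\gamma\,db$ is an average of $n$ independent terms. By (A.5), each is bounded in absolute value by

$$C\,Y^{3-I}h(Y)^{-1}\,\mathbf 1\{|B_1-Y|\le Ch(Y),\ Y\ge c\tau\}.$$

The density of $(B_1,Y)$ is at most $Cy^{I-2}$, so the variance of the average is at most

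$$\frac CL\int_{c\tau}^1\frac{y^{4-I}}{h(y)}\,dy\le C\int_0^1t^3h^{2R}\,db.$$

The terms of $\int bw_1\bar g\,\hat\alpha\,db$ are bounded by $CB_1^{2-I}\mathbf 1\{Y\le B_1,\ B_1\ge c\tau\}$. Its variance is at most $CL^{-1}\int_{c\tau}^1y^{3-I}dy$, which obeys the same bound because $h(y)\le Cy$ on this range.

Finally, $t^2h^R=L^{-R/(2R+1)}t^\nu$, where $\nu=[2+(5-I)R]/(2R+1)$. Collecting terms,

$$E|\hat\theta-\theta|\le CL^{-1/2}+CL^{-R/(2R+1)}\Big[\int_\tau^2t^{\nu-1}dt+\Big(\int_\tau^2t^{2\nu-1}dt\Big)^{1/2}\Big].$$

If $I\le5$, then $\nu>0$ and the bracket is bounded. If $I\ge6$, then $\nu<0$ because $R\ge3$. The bracket is then $O(\tau^\nu)$, and $L^{-R/(2R+1)}\tau^\nu=\tau^{R+2}$. In both cases the risk is $O(\epsilon_L)$.

*Step 3: two nearby equilibria.* Let $f_0\propto\exp(\varepsilon\sum_{i<j}v_iv_j)$. For a small fixed $\varepsilon>0$, this density satisfies all the inequalities defining $\mathcal F$ strictly. Let $g_0$, $\xi_0$ and $\bar b_0$ describe its equilibrium, and write $\alpha_0(b)=\alpha_{g_0}(b)$ and $\gamma_0(b)=\gamma_{g_0}(b,b)$.

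Take smooth nonnegative functions $\chi$ and $\omega$. Let $\chi$ be supported in $[1,2]$ and equal to one on $[5/4,7/4]$. Let $\omega$ be even and supported in $[-1,1]$, with $\omega(0)=1$. For numbers $0<h\le t\le\bar b_0/4$ and $\eta\in(0,1)$, put

$$\varphi(b_1,\dots,b_I)=h^R\prod_j\chi\Big(\frac{b_j}t\Big)\sum_{i<j}\omega\Big(\frac{b_i-b_j}h\Big),\qquad g_1=\frac{g_0+\eta\varphi}{1+\eta\int\varphi}.$$

The function $\varphi$ is symmetric, and

$$\|\varphi\|_{C^R}\le C,\qquad\int\varphi\le Ch^{R+1}t^{I-1},\qquad\int\varphi^2\le Ch^{2R+1}t^{I-1}. \tag{A.6}$$

Write $\gamma_\varphi(b)$ for $\gamma_\varphi(b,b)$. Both $\alpha_\varphi$ and $\gamma_\varphi$ are nonnegative and vanish outside $[t,2t]$. Measuring the other bids by their distances $w$ below $b$ gives

$$\alpha_\varphi(b)=b^{1-I}\!\int_{[0,t]^{I-1}}\!\varphi(b,b-w)\,dw,\qquad\gamma_\varphi(b)=(I-1)\,b^{2-I}\!\int_{[0,t]^{I-2}}\!\varphi(b,b,b-w)\,dw.$$

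In these integrals the factors $\omega$ do not depend on $b$. Each derivative in $b$ therefore costs a factor $1/t$, not $1/h$, and the $j$th derivatives of $\alpha_\varphi$ and $\gamma_\varphi$ are $O(h^Rt^{-j})$ for $j\le R+1$. The first integrand is supported on a set of volume at most $Cht^{I-2}$, and the second contains the term $\omega(0)=1$. Hence

$$\alpha_\varphi\le Ch^{R+1}/t\ \text{ everywhere},\qquad\gamma_\varphi\ge ch^R\ \text{ on }[3t/2,7t/4]. \tag{A.7}$$

Define $\xi_1$ by (11) with $g=g_1$. The normalizing constant cancels, so

$$\xi_1(b)-\xi_0(b)=\eta\,b\,\frac{\gamma_0\alpha_\varphi-\alpha_0\gamma_\varphi}{\gamma_0(\gamma_0+\eta\gamma_\varphi)}. \tag{A.8}$$

This difference vanishes outside $[t,2t]$. For $j\le R+1$ its $j$th derivative is $O(\eta h^Rt^{1-j})=O(\eta)$. For small $\eta$, then, $\xi_1$ is a bijection from $[0,\bar b_0]$ onto $[0,1]$ with derivative at least $c$. Let $s_1$ be its inverse and put

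$$f_1(v)=g_1(s_1(v_1),\dots,s_1(v_I))\prod_js_1'(v_j).$$

We have $\|g_1-g_0\|_{C^R}\le C\eta$ and $\|\xi_1-\xi_0\|_{C^{R+1}}\le C\eta$, and $g_0$ and $\xi_0$ are infinitely differentiable. The chain rule gives $\|s_1-\xi_0^{-1}\|_{C^{R+1}}\le C\eta$, and then $\|f_1-f_0\|_{C^R}\le C\eta$. We can thus fix $\eta>0$, independently of $h$ and $t$, so that $f_1\in\mathcal F$. Affiliation is preserved because $R\ge2$. By the equivalence of (10) and (11), $s_1$ is the equilibrium for $f_1$, and $g_1$ is its bid density.

*Step 4: the lower bound.* We may take $m'>0$. By (A.6), $\|g_1-g_0\|_1\le Ch^{R+1}t^{I-1}\le Cth^{R+1}$. The mean value theorem, (A.8) and (A.7) give

$$\theta(f_0)-\theta(f_1)\ge\int_t^{2t}b\,(c\gamma_\varphi-C\alpha_\varphi)\,db-C\|g_1-g_0\|_1\ge c\,t^2h^R-Cth^{R+1}.$$

So there is $c_2\in(0,1)$ such that the difference is at least $ct^2h^R$ whenever $h\le c_2t$.

Set $h=(Lt^{I-1})^{-1/(2R+1)}$. By (A.6), $\int(g_1-g_0)^2/g_0\le C/L$, so the chi-square divergence between the two laws of the whole sample is at most $e^C-1$. When this divergence is bounded, every estimator has, under one of the two laws, an expected error of at least a constant times the distance between the two parameter values (Tsybakov, 2009, Theorem 2.2). The minimax risk is therefore at least $ct^2h^R$.

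The choice $t=\bar b_0/4$ gives $cL^{-R/(2R+1)}$. The choice $t=\tau/c_2$ has $c\tau\le h\le\tau=c_2t$ and gives $c\tau^{R+2}$. Both choices are admissible for large $L$. ∎

### Proof of Proposition 5

Let $a_1,\dots,a_I$ be smooth functions with compact support in the interior of the bid support. For small real $\eta$, put

$$G_{j,\eta}(b)=G_j(b)\exp\Big(-\eta\int_b^{\infty}a_j\,\frac{dG_j}{G_j}\Big).$$

This multiplies $g_j/G_j$ by $1+\eta a_j$. The corresponding functions $\xi_{j,\eta}$ remain strictly increasing and have unchanged ranges. For bidder $j$ with value $v$, the derivative of expected profit at an interior bid $b$ has the sign of $v-\xi_{j,\eta}(b)$, and bids outside the support do no better than its endpoints. So the $G_{j,\eta}$ are equilibrium bid distributions for the values $\xi_{j,\eta}(B_j)$.

By independence and Lemma A2, the information for $\eta$ at zero is $\sum_j\int a_j^2\,dG_j$. Let $r_1(b)=m(\xi_1(b))-E[m(V_1)\mid B_1\le b]$. As in Step 2 of the proof of Proposition 2,

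$$\frac{d\theta}{d\eta}\Big|_{\eta=0}=\int r_1a_1\,dG_1-\sum_{j\ge2}\int m'(\xi_1)(\xi_1-b)^2\frac{g_1}{G_j}\,a_j\,dG_j.$$

By the convolution theorem, the asymptotic variance is at least the square of this derivative divided by the information. The admissible $a_j$ are dense in $L^2(G_j)$. Taking the supremum over them gives the stated bound, since $\int r_1^2\,dG_1=\operatorname{Var}[m(V_1)]$ by Lemma A2. ∎

## References

Andreyanov, P., and G. Franguridi (2021): "Nonparametric Inference on Counterfactuals in First-Price Auctions," arXiv:2106.13856.

Aryal, G., M. F. Gabrielli, and Q. Vuong (2014): "Semiparametric Estimation of First-Price Auction Models," arXiv:1407.7140.

Chamberlain, G. (1987): "Asymptotic Efficiency in Estimation with Conditional Moment Restrictions," *Journal of Econometrics*, 34, 305–334.

Chawla, S., J. Hartline, and D. Nekipelov (2014): "Mechanism Design for Data Science," arXiv:1404.5971.

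Chen, X., and W. Y. Gao (2025): "Thin Sets Are Not Equally Thin: Minimax Learning of Submanifold Integrals," arXiv:2507.12673.

Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey, and J. M. Robins (2022): "Locally Robust Semiparametric Estimation," *Econometrica*, 90, 1501–1535.

Efron, B., and I. M. Johnstone (1990): "Fisher's Information in Terms of the Hazard Rate," *Annals of Statistics*, 18, 38–62.

Gimenes, N., and E. Guerre (2022): "Quantile Regression Methods for First-Price Auctions," *Journal of Econometrics*, 226, 224–247.

Guerre, E., I. Perrigne, and Q. Vuong (2000): "Optimal Nonparametric Estimation of First-Price Auctions," *Econometrica*, 68, 525–574.

Hirano, K., G. W. Imbens, and G. Ridder (2003): "Efficient Estimation of Average Treatment Effects Using the Estimated Propensity Score," *Econometrica*, 71, 1161–1189.

Hirano, K., and J. R. Porter (2003): "Asymptotic Efficiency in Parametric Structural Models with Parameter-Dependent Support," *Econometrica*, 71, 1307–1338.

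Korostelev, A. P., and A. B. Tsybakov (1993): *Minimax Theory of Image Reconstruction*. Springer.

Li, T., I. Perrigne, and Q. Vuong (2002): "Structural Estimation of the Affiliated Private Value Auction Model," *RAND Journal of Economics*, 33, 171–193.

Milgrom, P. R., and R. J. Weber (1982): "A Theory of Auctions and Competitive Bidding," *Econometrica*, 50, 1089–1122.

Newey, W. K. (1994): "The Asymptotic Variance of Semiparametric Estimators," *Econometrica*, 62, 1349–1382.

Paarsch, H. J. (1992): "Deciding between the Common and Private Value Paradigms in Empirical Models of Auctions," *Journal of Econometrics*, 51, 191–215.

Pinkse, J., and K. Schurter (2019): "Estimation of Auction Models with Shape Restrictions," arXiv:1912.07466.

Riley, J. G., and W. F. Samuelson (1981): "Optimal Auctions," *American Economic Review*, 71, 381–392.

Ritov, Y., and J. A. Wellner (1988): "Censoring, Martingales, and the Cox Model," *Contemporary Mathematics*, 80, 191–219.

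Tsybakov, A. B. (2009): *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press.
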